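\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\spn}{\operatorname{span}}

\title{Separating Unordered Point Clouds in Near-Linear Time\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider clouds of $n$ points up to reordering and up to the action of a fixed compact group, such as the rotations of $\RR^d$. The known continuous separating invariants for rotations and reordering take time $n^{\Omega(d)}$ to evaluate. Even without continuity, an $O(n\log n)$ test for the congruence of two clouds was known only for $d\leq 4$.

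We show that near-linear time suffices for every compact group. First, we give a deterministic algorithm which computes a complete invariant in $O(n\log n)$ operations. This proves the conjecture that congruence can be tested in time $O(n\log n)$ in every fixed dimension. Second, we construct a strongly separating family of continuous semi-algebraic invariants, each computable in $O(n\log^2n)$ operations. By a theorem of Dym and Gortler, $2D+1$ random members of this family separate all orbits in a $D$-dimensional semi-algebraic set of clouds. On full rank clouds, both results extend to the general linear, special linear and Lorentz groups.

The main step is an equivariant procedure which halves the number of points while staying inside one fixed representation of the group. This representation is supplied by Jordan's theorem on finite linear groups.
\end{abstract}

A molecule is stored as a list of atomic positions, but it does not change when the list is reordered or the positions are moved rigidly. The same holds for a scanned shape or a system of identical particles. To approximate all continuous functions of such objects, a learning architecture needs continuous features which are invariant to both kinds of symmetry, and which take different values on inequivalent inputs.

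Dym and Gortler \cite{DG} showed that few features are needed. If a semi-algebraic family of invariants $p(\cdot,w)$ distinguishes each pair of orbits for almost every $w$, then $2D+1$ random members distinguish all pairs at once, where $D$ is the dimension of the data. What remains is the cost of evaluating a single member. For permutations alone, and for the classical linear groups alone, they found families whose cost is essentially linear in the number of points $n$. For the joint action of rotations and permutations on $\RR^{d\times n}$, the known constructions go over all tuples of about $d$ points, since any such tuple may be needed as a coordinate frame. This leads to our first goal.

\medskip
\textbf{First goal:} Find a separating family of continuous invariants for the joint action, whose members can be evaluated in near-linear time.
\medskip

A random member of such a family decides whether two clouds are congruent. The complexity of this decision problem is an old question in computational geometry. It has been known since the 1980s to be $\Theta(n\log n)$ for $d\leq3$ \cite{At,AMWW}, and Kim and Rote \cite{KR} proved the same for $d=4$. The bound is conjectured to hold in every fixed dimension (see \cite{BK,KR}).

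\medskip
\textbf{Second goal:} Decide congruence deterministically in time $O(n\log n)$, for every fixed $d$.

\subsection{Main results}
Theorem~\ref{thm:main} achieves both goals, for an arbitrary compact group $G$ of linear isometries. Table~\ref{table} summarizes the case of rigid motions. Section~\ref{sec:applications} treats the other linear groups considered in \cite{DG}. For each of them, adding permutation invariance increases the order of the cost of an invariant by at most a factor of $\log^2n$.

\begin{table}[ht]
\centering
\begin{tabular}{l l l}
\hline
Task & Earlier constructions & This paper\\
\hline\hline
deterministic congruence test, $d\geq5$ & $O(n^{\lceil d/3\rceil}\log n)$ \cite{BK} & $O(n\log n)$\\
one member of a continuous separating family & $n^{\Omega(d)}$ \cite{HAGD,DR,HAD} & $O(n\log^2n)$\\
continuous separating map into $\RR^{2nd+1}$ & $n^{\Omega(d)}$ \cite{HAGD,DR,HAD} & $O(n^2\log^2n)$\\
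\hline
\end{tabular}
\caption{Number of operations on real numbers, for $n$ unordered points in $\RR^d$ with $d$ fixed.}
\label{table}
\end{table}

The idea of the proof can be seen in three dimensions.

\begin{example}
Let $G=SO(3)$. If we could attach a nonzero vector to a cloud equivariantly, we could move that vector to a standard position and continue with a smaller group. In $\RR^3$ this is impossible, because the cloud may be an icosahedron. However, every proper closed subgroup of $SO(3)$ fixes a nonzero vector in the space $U$ spanned by the harmonic polynomials of degrees $1,2,4,6$. So symmetry does not prevent us from attaching a nonzero vector of $U$.

Averaging over the points will not find such a vector, since the cloud may be a spherical design. Instead we regard the cloud as a subset of $U$ and join nearby points by edges. If some points have different neighborhoods than others, we keep a minority of the points. If all neighborhoods look alike, then each connected component is an orbit of a proper subgroup, and for an orbit a suitable average does give a nonzero vector of $U$. Either way we obtain at most half as many points, \emph{in the same space} $U$, and we can repeat.
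\end{example}

For general $G$, this argument shrinks the group until it becomes a torus. For a torus no such space $U$ exists, and we use automata minimization instead. To obtain continuity we make each decision by a comparison with a random threshold, and multiply the output by the margin of the comparison.

\subsection{Related work}
\paragraph{Congruence testing}
Alt, Mehlhorn, Wagener and Welzl \cite{AMWW} gave an $O(n^{d-2}\log n)$ algorithm. Brass and Knauer \cite{BK} lowered the exponent to $\lceil d/3\rceil$, and the randomized algorithm of Akutsu \cite{Ak} has an exponent of about $d/4$. Keeping the smallest class of an invariant classification, and exploiting the bounded degree of the closest pair graph, are standard tools in this literature. Our closest predecessor is \cite{KR}, where these tools are combined with a detailed study of circles in $\RR^4$ and of flat $2$-tori. We replace the case analysis by Lemma~\ref{lem:jordan} and by averages of polynomial covariants. Lemma~\ref{lem:local} is a version of the local criterion of Delone, Dolbilin, Shtogrin and Galiulin \cite{DDSG}. For rational inputs, polynomial time algorithms whose exponent is independent of $d$ were already known \cite{EP,AR}. They do not address near-linear time or continuity.

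\paragraph{Complete invariants in machine learning}
Continuous complete invariants for clouds under rigid motions were constructed from distance distributions in \cite{WK}, and from Weisfeiler--Leman tests in \cite{HAGD,DR,HAD}. Degree bounds for separating polynomials appear in \cite{HDPD}, and cheaper invariants which separate only generic clouds appear in \cite{BHCV}. Restoring continuity by giving small weight to nearly degenerate frames is an idea of \cite{PC,DLS}. Our contribution in this direction is to select, in near-linear time, only a few frames, each defined up to a subgroup.

\paragraph{Paper organization}
Section~\ref{sec:main} states the main theorem and three lemmas on continuous invariants. Section~\ref{sec:condense} describes the halving procedure and Section~\ref{sec:tori} treats tori. Section~\ref{sec:proof} completes the proof, and Section~\ref{sec:applications} gives the applications.

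\section{Definitions and main theorem}\label{sec:main}
\subsection{Notation}
Throughout, $V$ is a Euclidean space and $G$ is a closed subgroup of $O(V)$. A \emph{cloud} is a list $X=(x_1,\ldots,x_n)\in V^n$ with $n\geq2$, where repeated points are allowed. We write $X\sim X'$ if the two clouds lie in the same $G\times S_n$ orbit. Representations are real, finite dimensional and orthogonal, and $U^H$ denotes the vectors of $U$ fixed by $H$. An object is \emph{fixed} if it depends only on $G$ and $V$. All implied constants are fixed.

Time is measured on a real RAM with finitely many fixed real constants. Arithmetic and comparisons on reals and on $O(\log n)$-bit integers have unit cost. Our algorithms also make $O(1)$ calls to fixed semi-algebraic functions, as when one diagonalizes a $d\times d$ matrix. The continuous invariants in addition extract $O(1)$ roots of complex numbers, of order $n^{O(1)}$. For the decision problem none of these extra operations is needed (Appendix~\ref{app}).

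\subsection{Mathematical background}
\paragraph{Separation}
\begin{definition}
Let a group act on a semi-algebraic set $\M$. A \emph{family} is a semi-algebraic function $p:\M\times\RR^{D_w}\to\RR$ such that each $p(\cdot,w)$ is continuous and invariant. It \emph{distinguishes} $X$ from $X'$ if $p(X,w)\neq p(X',w)$ for almost every $w$. It is a \emph{fingerprint} if it distinguishes any two elements in different orbits.
\end{definition}
A semi-algebraic null set has positive codimension, so a fingerprint is strongly separating in the sense of \cite{DG}. We freely use parameters $\theta\in(0,1)$, which can be obtained as $\theta=1/(2+w^2)$. If every inequivalent pair is distinguished by one of finitely many families, then their linear combination, with the coefficients as new parameters, is a fingerprint.

\begin{theorem}[\cite{DG}]\label{thm:DG}
If $p$ is a fingerprint on $\M$ and $D=\dim\M$, then for almost all $w_1,\ldots,w_{2D+1}$ the functions $p(\cdot,w_i)$ together separate all orbits in $\M$.
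\end{theorem}

\paragraph{Invariant theory}
Let $W,U$ be representations of a compact Lie group $K$. A \emph{covariant} is an equivariant polynomial map $W\to U$. We use the following classical facts (for finite generation see \cite[Chapter XII]{GSS}).
\begin{enumerate}
\item[(I1)] Finitely many invariant polynomials separate the orbits in $W$.
\item[(I2)] The covariants form a finitely generated module over the invariant polynomials.
\item[(I3)] If $x\in W$ has stabilizer $K_x$, then every $u\in U^{K_x}$ is the value at $x$ of some covariant.
\end{enumerate}
To see (I3), approximate the map $kx\mapsto ku$ uniformly on the orbit by polynomials, and average over $K$. This shows that the values at $x$ form a dense linear subspace of $U^{K_x}$.

\paragraph{Algorithms}
We use four standard results. In the first two the dimension is fixed, and the algorithms use only arithmetic and comparisons.
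\begin{enumerate}
\item[(A1)] Given $n$ distinct points and a fixed $k$, the $k$ nearest neighbors of all points can be found in time $O(n\log n)$. So can a \emph{$2$-spanner}: a graph with $O(n)$ edges in which any two points are joined by a path whose length is at most twice their distance \cite{CK,NS}.
\item[(A2)] The closest pair among at most $n$ points can be maintained in time $O(\log n)$ per insertion or deletion \cite{Be}.
\item[(A3)] A vertex coloring of a digraph is \emph{stable} if vertices of equal color have equally many out-neighbors of each color. Given a colored digraph with $O(n)$ vertices and arcs, a stable refinement can be computed canonically in time $O(n\log n)$ \cite{BBG}. Here colors are integers, and canonical means that every isomorphism of colored digraphs preserves the new colors.
\item[(A4)] Hermite normal forms of integer matrices can be computed in polynomial time \cite{KB}. Thus linear algebra over $\ZZ$ with matrices of fixed size and entries $n^{O(1)}$ takes time $(\log n)^{O(1)}$.
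\end{enumerate}

\subsection{Main Theorem}
\begin{theorem}\label{thm:main}
Fix a closed subgroup $G\leq O(V)$.
\begin{enumerate}
\item[(a)] There is a deterministic algorithm which, given $X\in V^n$, computes in time $O(n\log n)$ a string $\code_G(X)$ of $O(n)$ real numbers, such that $\code_G(X)=\code_G(X')$ if and only if $X\sim X'$.
\item[(b)] For every $n$ there is a fingerprint $p_G$ for the action of $G\times S_n$ on $V^n$, with $D_w=O(\log n)$ parameters. A single algorithm evaluates $p_G(X,w)$ for all $n,X,w$ in time $O(n\log^2n)$.
\end{enumerate}
\end{theorem}

\subsection{Tools for continuity}
Let $\phi(\xi)=1/(1+\|\xi\|^2)$, on a Euclidean space of any positive dimension.

\begin{lemma}\label{lem:phi}
If $\nu\neq\nu'$ are finitely supported measures, then $\int\phi(\xi-w)\,d\nu(\xi)\neq\int\phi(\xi-w)\,d\nu'(\xi)$ for almost every $w$.
\end{lemma}
\begin{proof}
For distinct $\xi$, the polynomials $1+\|\xi-w\|^2$ in $w$ are irreducible over $\RR$ and pairwise non-proportional. Hence their reciprocals are linearly independent, and the difference of the integrals is a nonzero rational function.
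\end{proof}

The next lemma passes from subgroups to the whole group. Let $K$ be a compact linear group, let $\Pi$ be $S_n$ or the trivial group, and let $K\times\Pi$ act on $\M$. A \emph{weighted frame} consists of finitely many closed subgroups $H_\alpha\leq K$, labeled by distinct integer vectors $\alpha$, together with the following data, which are semi-algebraic in $X$ and a parameter $\theta$:
\begin{itemize}
\item continuous $K\times\Pi$-invariant weights $\omega_\alpha(\cdot,\theta):\M\to[0,\infty)$;
\item continuous, $K$-equivariant, $\Pi$-invariant maps $X\mapsto g_\alpha H_\alpha\in K/H_\alpha$, defined where $\omega_\alpha>0$.
\end{itemize}
The frame \emph{covers} $X$ if for almost every $\theta$ some $\omega_\alpha(X,\theta)$ is positive.

\begin{lemma}\label{lem:frames}
Given a weighted frame, and fingerprints $p_\alpha$ for $H_\alpha\times\Pi$ with a common parameter space, the function
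$$F(X,\theta,w,w')=\sum_{\alpha:\ \omega_\alpha>0}\omega_\alpha(X,\theta)\,\phi\Big(\big(\alpha,\,p_\alpha(g_\alpha^{-1}X,w)\big)-w'\Big)$$
is a family for $K\times\Pi$. It distinguishes each covered $X$ from every element outside its orbit.
\end{lemma}
\begin{proof}
The number $p_\alpha(g_\alpha^{-1}X,w)$ does not depend on the coset representative. It is $K\times\Pi$-invariant, and continuous where $\omega_\alpha>0$. Since $\phi$ is bounded, $F$ is continuous everywhere.

Let $X'$ be outside the orbit of $X$, and take $\theta,\alpha$ with $\omega_\alpha(X,\theta)>0$. Regard $F$ as an integral against a measure with at most one atom for each label. The measure of $X$ has an atom with label $\alpha$. If the measure of $X'$ has one too, coming from a coset $g'_\alpha H_\alpha$, then the two atoms differ for almost every $w$, because $g_\alpha^{-1}X$ and $(g'_\alpha)^{-1}X'$ are in different $H_\alpha\times\Pi$ orbits. Lemma~\ref{lem:phi} and Fubini's theorem finish the proof.
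\end{proof}

Our weights will come from computations which run in stages. A \emph{margin} for a stage is a continuous function $\mu\geq0$ of its input, such that the output of the stage is defined and continuous where $\mu>0$. In particular, the discrete part of the output is locally constant there.

\begin{lemma}\label{lem:margins}
Let a computation consist of stages with margins $\mu_1,\ldots,\mu_L$. Put $\omega=\prod_j\min(1,\mu_j)$, with $\omega=0$ as soon as one margin vanishes. Then $\omega$ is a continuous function of the initial input, and the final output is continuous where $\omega>0$.
\end{lemma}
\begin{proof}
Induct on $L$. The last factor is bounded, and it is continuous on the open set where the product of the earlier factors is positive.
\end{proof}

\section{Condensing a cloud to a vector}\label{sec:condense}
In this section $G$ is connected and not abelian. Its commutator subgroup $G'$ is then closed, connected and semisimple.

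\subsection{A representation which sees all subgroups}
\begin{lemma}\label{lem:jordan}
There is a representation $U$ of $G$ with $U^{G'}=0$, such that every closed subgroup $\Gamma\leq G$ which does not contain $G'$ fixes a nonzero vector of $U$.
\end{lemma}
\begin{proof}
Let $\mathfrak g$ be the Lie algebra of $G'$, with the adjoint action of $G$ and an invariant inner product. By Jordan's theorem \cite[Chapter 14]{Is} there is an integer $J$ such that every finite complex linear group of degree at most $\dim\mathfrak g$ has an abelian subgroup of index at most $J$.

Let $\Gamma$ be as in the statement. We claim that some subspace $L\subseteq\mathfrak g_\CC$ is not $G$-invariant, and has a $\Gamma$-orbit of size at most $J$. First, $\Ad\Gamma\neq\Ad G$. Otherwise $\Gamma$ and the center would generate $G$, and $\Gamma$ would contain all commutators. Since $\Ad G$ is connected, the Lie algebra $\mathfrak h$ of $\Ad\Gamma$ is a proper subalgebra of $\mathfrak g$, and it is $\Gamma$-invariant.

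If $\mathfrak h$ is not an ideal, take $L=\mathfrak h_\CC$. If it is an ideal (possibly zero), its orthogonal complement $\mathfrak m$ is a nonzero semisimple ideal which commutes with $\mathfrak h$. Then $\Gamma$ acts on $\mathfrak m_\CC$ through a finite group. Take for $L$ a common eigenline of an abelian subgroup of index at most $J$. This line is not $G$-invariant, since $\mathfrak m_\CC$ has no one-dimensional ideal. The claim follows.

Let $\mathcal Q$ be the set of orthogonal projections onto the subspaces in the $\Gamma$-orbit of $L$. The vector
$$u=\sum_{Q\in\mathcal Q}(Q,Q^{\otimes2},\ldots,Q^{\otimes J})\ \in\ E:=\bigoplus_{k=1}^J\mathrm{End}(\mathfrak g_\CC)^{\otimes k}$$
is fixed by $\Gamma$. Two sets of equal size at most $J$ with the same such power sums coincide: apply a linear functional which is injective on their union, and use Newton's identities. So if $u$ were fixed by $G$, the connected group $G$ would preserve the finite set $\mathcal Q$, and hence $L$. Thus $u\notin E^G$.

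Let $U$ be the orthogonal complement of $E^G$ in $E$, regarded as a real representation. It does not depend on $\Gamma$, and the projection of $u$ to $U$ is nonzero and $\Gamma$-fixed. Finally $U^{G'}=U^G=0$, because $G'$ and the center generate $G$, and the center acts trivially.
\end{proof}

For the rest of the section, fix any $U$ with the two properties in the lemma.

\subsection{Locally homogeneous sets}
Let $A\subseteq U$ be a finite set with at least two points, and let $\delta$ be its smallest distance. For $\delta<\rho\leq2\delta$, join two distinct points when their distance is less than $\rho$. This graph has an edge, and by comparing volumes all its degrees are less than $5^{\dim U}$. Let $B_\ell(a)$ be the set of points within $\ell$ edges of $a$, and let $C(a)$ be the connected component of $a$.

Call $g\in G$ an \emph{$\ell$-match at $a$} if $ga\in A$ and $gB_\ell(a)=B_\ell(ga)$. Such a $g$ is an isomorphism between the graphs induced on the two balls. Hence, for $\ell\geq1$, it is also an $(\ell-1)$-match at $a$ and at every neighbor of $a$.

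\begin{lemma}\label{lem:local}
There is a fixed $R\geq1$ with the following property. Suppose that for all $a,b\in A$ some $R$-match at $a$ sends $a$ to $b$. Then every $R$-match $g$ at a point $a$ satisfies $gC(a)=C(ga)$.
\end{lemma}
\begin{proof}
Let $e=\dim U$, $M=5^{e^2}$ and $R=e+\lfloor\log_2M!\rfloor+1$. For $\ell\leq R$, the dimension of $\spn B_\ell(a)$ is independent of $a$. So there is $\ell_0\leq e$ with $\spn B_{\ell_0}(a)=\spn B_{\ell_0+1}(a)$ for all $a$. If $b$ is a neighbor of $a$, then $B_{\ell_0}(b)\subseteq B_{\ell_0+1}(a)$. It follows that $\spn B_{\ell_0}(a)$ is constant on components, and therefore contains $C(a)$.

Let $S_\ell(a)$ be the group of $\ell$-matches at $a$ which fix $a$. These groups decrease with $\ell$. All of them contain the pointwise stabilizer of $B_{\ell_0}(a)$, since it fixes $C(a)$ pointwise. This stabilizer has index at most $M!$ in $S_{\ell_0}(a)$, as $|B_{\ell_0}(a)|\leq M$. Hence $S_\ell(a)=S_{\ell+1}(a)$ for some $\ell<R$. Conjugating by $R$-matches shows that the same $\ell$ works for every $a$.

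Let $g$ be an $\ell$-match at $a$, and take an $R$-match $h$ at $a$ with $ha=ga$. Then $h^{-1}g\in S_\ell(a)=S_{\ell+1}(a)$. So $g$ is an $(\ell+1)$-match at $a$, and thus an $\ell$-match at each neighbor of $a$. Repeating this, $g$ is an $(\ell+1)$-match at every $b\in C(a)$. In particular it maps the neighbors of $b$ onto those of $gb$, and so $gC(a)=C(ga)$.
\end{proof}

Let $\tau(a)\in U^m$ list the points of $B_R(a)$, with $a$ first and the others in any order. The length $m$ is bounded. For each possible $m$, apply (I1) and (I2) to $K=G\times S_{m-1}$ and $W=U^m$, where $S_{m-1}$ permutes the last $m-1$ entries and acts trivially on the target $U$. Fix separating invariants $f_1,\ldots,f_k$, the first of which is the constant $m$, and generating covariants $P_1,\ldots,P_k$. By padding with zeros we take $k$ independent of $m$. For a component $C$ define
$$u_i(C)=\sum_{a\in C}P_i(\tau(a))\in U.$$

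\begin{lemma}\label{lem:dichotomy}
Either some $f_i(\tau(a))$ is not constant on $A$, or $u_i(C)\neq0$ for some $i$ and some component $C$ with at least two points.
\end{lemma}
\begin{proof}
Suppose all the $f_i(\tau(a))$ are constant. Then all the $\tau(a)$ lie in one $K$-orbit, so Lemma~\ref{lem:local} applies. Take a component $C$ with at least two points, and let $\Gamma=\{g\in G:gC=C\}$. By Lemma~\ref{lem:local}, $\Gamma$ is transitive on $C$ and contains $S_R(a)$ for $a\in C$.

The group $\Gamma$ does not contain $G'$. Otherwise the connected group $G'$ would fix each point of $C$, whereas $U^{G'}=0$. So $\Gamma$ fixes some $u\neq0$ in $U$. Choose $a\in C$. The stabilizer of $\tau(a)$ in $K$ acts on $U$ through $S_R(a)$, so it fixes $u$. By (I3) there is a covariant $P$ with $P(\tau(a))=u$. Elements of $\Gamma$ are automorphisms of the graph on $C$, so equivariance gives $P(\tau(b))=u$ for all $b\in C$.

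Write $P=\sum_ic_iP_i$ with invariant polynomials $c_i$. Each $c_i(\tau(b))$ is independent of $b$, and so
$$\sum_ic_i(\tau(a))\,u_i(C)=|C|\,u\neq0.\qedhere$$
\end{proof}

\subsection{Merging nearly equal points}
The smallest nonzero distance in a list is discontinuous at lists with repetitions, so we must merge clusters before building the graph. Let $A=(a_1,\ldots,a_N)\in U^N$. For a partition of the indices into $k\geq2$ blocks, let $\delta$ be the smallest distance between the centroids of two blocks, and let $r^2$ be the sum of the squared distances from each $a_j$ to the centroid of its block. Define
$$s_1(A)=\Big\|\frac1N\sum_ja_j\Big\|^2,\qquad s_k(A)=\max_{\text{partitions into }k\text{ blocks}}(\delta^2-100r^2)_+\quad(2\leq k\leq N).$$
These scores are continuous and $G\times S_N$-invariant. If $A\neq0$ has exactly $k$ distinct entries, then $s_k(A)>0$.

\begin{lemma}\label{lem:cluster}
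For each $k\geq2$, at most one partition into $k$ blocks has $\delta>10r$. All the scores, and any one of these partitions, can be computed in total time $O(N\log N)$.
\end{lemma}
\begin{proof}
Build a $2$-spanner of the distinct entries, and connect repeated entries by paths of edges of length zero. Add the edges in order of length, as in Kruskal's algorithm. The connected components give one partition for each $k$.

Consider any partition with $\delta>10r$. Distances within blocks are at most $2r$, and distances between blocks are at least $\delta-2r>8r$. So each block is connected by spanner edges of length at most $4r$, and these precede all edges between blocks. Hence the partition is the one produced above, which proves uniqueness.

It remains to compute $r^2$ and $\delta^2$ along the $N-1$ merges. At each merge, the new centroid and the new value of $r^2$ are obtained in constant time from the sizes and centroids of the two blocks. We maintain $\delta^2$ by (A2), recording coinciding centroids in a search tree.
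\end{proof}

\subsection{The halving procedure}
\begin{proposition}\label{prop:condense}
For $\theta\in(0,1)^{5\lceil\log_2n\rceil}$ there are maps $v_\theta:U^n\setminus\{0\}\to U\setminus\{0\}$ and $\omega_\theta:U^n\to[0,1]$, computed from $(A,\theta)$ by $O(n\log n)$ arithmetic operations and comparisons, such that:
\begin{enumerate}
\item[(i)] For every $\theta$, $v_\theta$ is $G$-equivariant and $S_n$-invariant, and $\omega_\theta$ is $G\times S_n$-invariant.
\item[(ii)] For every $\theta$, $\omega_\theta$ is continuous, $\omega_\theta(0)=0$, and $v_\theta$ is continuous where $\omega_\theta>0$.
\item[(iii)] For every $A\neq0$, we have $\omega_\theta(A)>0$ for almost every $\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
We describe a round, which turns a nonzero list of length $N\geq2$ into a nonzero list of length at most $N/2$. Each stage uses a new coordinate of $\theta$, which we call $t$. To \emph{select} among nonnegative scores $s_1,s_2,\ldots$ means to take the smallest index $i$ maximizing $t^is_i$. The margin of a selection is the difference between the largest and the second largest of the numbers $t^is_i$.
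\begin{enumerate}
\item Select $k$ using the scores $s_k(A)$, and replace $A$ by the centroids of the corresponding partition (by its mean if $k=1$). The new points are distinct and not all zero.
\item Keep the points with $\|a\|^2>t\max_b\|b\|^2$. The margin is the smallest distance of any $\|a\|^2$ from this threshold. If one point remains, the round ends.
\item Build the graph with $\rho^2=(1+t)\delta^2$. The margin is $\min_{a\neq b}\big|\|a-b\|^2-\rho^2\big|$.
\item Select among the scores
$$\max_af_i(\tau(a))-\min_af_i(\tau(a))\qquad\text{and}\qquad\max_{C:\,|C|\geq2}\|u_i(C)\|^2,$$
taken for all $i$ in a fixed order. One of them is positive by Lemma~\ref{lem:dichotomy}. If a score of the second kind is selected, the round outputs the list of the vectors $u_i(C)$ with $|C|\geq2$.
\item Otherwise, split the points according to whether the selected $f_i(\tau(a))$ exceeds $\min+\,t(\max-\min)$. Both parts are nonempty. Output the smaller one, or the upper one if the sizes are equal. The margin is the smallest distance of any $f_i(\tau(a))$ from the threshold.
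\end{enumerate}
In all cases the output is a nonzero list of length at most $N/2$. Repeat until a single vector $v_\theta(A)$ is left. Define $\omega_\theta$ as in Lemma~\ref{lem:margins}, giving margin $1$ to unused stages.

All rules and margins are $G$-invariant and independent of the order of the list, which gives (i). Note that the spanner serves only to compute quantities which were defined without it. Each margin is continuous, and where it is positive the decision of its stage is locally constant. In stage 1 this uses the uniqueness in Lemma~\ref{lem:cluster}. Given the decisions, all outputs are polynomials in the input. The first margin vanishes at $A=0$. So Lemma~\ref{lem:margins} gives (ii). For a given input arising from $A\neq0$, the margin of a stage vanishes for only finitely many $t$, so (iii) follows from Fubini's theorem.

In stage 3, both the graph and the margin depend only on pairs at distance at most $2\delta$. Each point belongs to a bounded number of these pairs, so they are found by (A1). Stages 2, 4 and 5 take linear time. Thus a round costs $O(N\log N)$, and summing over $N\leq n,n/2,n/4,\ldots$ gives $O(n\log n)$.
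\end{proof}

\section{Tori}\label{sec:tori}
We now prove Theorem~\ref{thm:main} for connected abelian $G$, including the trivial group. Let $\TT=\RR/\ZZ$ and $[s]=\{1,\ldots,s\}$. In suitable coordinates $V=\CC^s\oplus\RR^{s'}$ and $G$ is a subtorus $T\leq\TT^s$, where $t\in T$ multiplies the complex coordinate $z_i$ by $\exp(2\pi\sqrt{-1}\,t_i)$ and fixes the real coordinates. The \emph{support} of a point is $\{i:z_i\neq0\}$.

We order $\TT$ by identifying it with $[0,1)$. The angle of a nonzero complex number is stored as its positive multiple on the boundary of the square $[-1,1]^2$. Angles can then be added, subtracted and compared using only arithmetic and comparisons.

\subsection{Subsets of a torus}
\begin{lemma}\label{lem:torusset}
Let $A\subseteq\TT^s$ be a nonempty set of at most $n$ points with integer labels, and let $\Lambda$ be the group of translations which preserve $A$ and its labels. In time $O(n\log n)$ one can compute a $\Lambda$-orbit $c(A)\subseteq A$, in such a way that $c(A+t)=c(A)+t$ for all $t\in\TT^s$.
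\end{lemma}
\begin{proof}
For $a\in A$ and $i\in[s]$, consider the points $b\in A$ for which the first nonzero coordinate of $b-a$ is the $i$-th. Let $\sigma_i(a)$ be the one for which $b-a$ is lexicographically least, or $a$ if there are none. After sorting $A$ lexicographically, each $\sigma_i(a)$ is found by at most $s$ binary searches in cyclic order.

Every point of $A$ can be reached from every other by the maps $\sigma_i$. Indeed, let $A_i(a)$ be the set of points which agree with $a$ in the first $i$ coordinates. Then $A_s(a)=\{a\}$, and $\sigma_i$ moves cyclically through the sets $A_i(b)$ that make up $A_{i-1}(a)$. By downward induction on $i$, each $a$ reaches all of $A_i(a)$, and $A_0(a)=A$.

Color $a$ by the rank of the tuple $(\text{label of }a,\sigma_1(a)-a,\ldots,\sigma_s(a)-a)$ among the distinct tuples which occur. Add vertices $(a,i)$, with one new color for each $i$, and arcs $a\to(a,i)\to\sigma_i(a)$. Apply (A3), and let $c(A)$ be the class of least color within $A$. Translations induce isomorphisms of these colored digraphs. Hence $c(A+t)=c(A)+t$, and $c(A)$ is a union of $\Lambda$-orbits.

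If $a,b$ have the same stable color, then so do $\sigma_i(a),\sigma_i(b)$, and $\sigma_i(b)-\sigma_i(a)=b-a$. Since $a$ reaches every point, translation by $b-a$ maps $A$ to itself and preserves labels. So $c(A)$ is a single orbit.
\end{proof}

The lemma also gives an integer description of $\Lambda$. Its elements are the differences $b-a$, for one $a\in c(A)$ and all $b\in c(A)$. Each coordinate projection of $\Lambda$ is a cyclic group of some order $m\leq n$, so sorting identifies its elements with $0,1/m,\ldots,(m-1)/m$. To find the Hermite basis of the preimage of $\Lambda$ in $\RR^s$, start with $\ZZ^s$ and insert these rational vectors one at a time. Each membership test takes $O(1)$ integer operations, and the lattice grows at most $\log_2n$ times. By (A4), the total time is $O(n\log n)$.

\subsection{A complete code}
\begin{proposition}\label{prop:toruscode}
Theorem~\ref{thm:main}(a) holds for $T$.
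\end{proposition}
\begin{proof}
Let $X_S$ be the multiset of points of $X$ with support $S$. The code begins with all the sizes $|X_S|$ and the sorted list $X_\emptyset$.

For each $S\neq\emptyset$ with $X_S$ nonempty, let $A_S\subseteq\TT^S$ be the set of angle vectors of the points of $X_S$. Call the squared moduli and the real coordinates of a point its \emph{type}. Label $a\in A_S$ by the rank of the sorted list of types of the points with angle vector $a$. These ranks are found in time $O(n\log n)$, by ranking the types and then radix sorting the lists. Lemma~\ref{lem:torusset} gives a coset $a_S+\Lambda_S$. We append the sorted list of the pairs (angle vector minus $a_S$, type) over $X_S$. This list does not depend on the representative $a_S$, is $T$-invariant, and determines $\Lambda_S$.

It remains to record the relative position of the cosets. For each such $S$, compute the Hermite basis of the lattice of characters $\lambda\in\ZZ^S\subseteq\ZZ^s$ which vanish on $\Lambda_S$. Let $\lambda_1,\ldots,\lambda_L$ list all these bases in a fixed order, so that $L\leq s2^s$. Put $c_l=\lambda_l(a_S)\in\TT$, where $S$ is the set from which $\lambda_l$ came. This is independent of $a_S$, and replacing $X$ by $tX$ adds $\lambda_l(t)$ to it. Finally, compute the Hermite basis of the lattice
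$$\mathcal R=\Big\{\nu\in\ZZ^L:\ \sum_l\nu_l\lambda_l\text{ vanishes on }T\Big\},$$
and append the angle $\sum_l\nu_lc_l$ for each basis vector $\nu$. These angles are $T$-invariant. They are computed in time $(\log n)^{O(1)}$ by (A4) and repeated doubling.

Suppose $X$ and $X'$ have the same code. Then they have the same $\Lambda_S$ and $\lambda_l$, and $\sum_l\nu_l(c'_l-c_l)=0$ for all $\nu\in\mathcal R$. So $\lambda_l|_T\mapsto c'_l-c_l$ defines a homomorphism from a subgroup of the character group of $T$ to $\TT$. As $\TT$ is divisible, it extends to the whole character group, and so it is evaluation at some $t\in T$. For this $t$ we have $a_S+t|_S\in a'_S+\Lambda_S$ for every $S$. Since the recorded lists agree, $tX_S=X'_S$ for every $S$.
\end{proof}

\subsection{Fingerprints for sparse arrays}
A continuous invariant must also handle clouds which are very close to being symmetric. We first treat this problem for finite groups. Let $\Gamma\leq(\ZZ/N)^s$ act by translations on the disjoint union
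$$\Omega=\bigsqcup_{S\subseteq[s]}(\ZZ/N)^S,$$
and hence on arrays $h\in[0,\infty)^\Omega$. A subgroup is encoded by the Hermite basis of its preimage in $\ZZ^s$. Reduction modulo the Hermite basis for the projection $\Gamma|_S$ gives a canonical representative $\rep(k)$ of the orbit of each $k\in\Omega$. We regard $\rep(k)$ as an integer vector which also records $S$.

\begin{lemma}\label{lem:array}
Let $N=n^{O(1)}$. Each $\Gamma\leq(\ZZ/N)^s$ has a fingerprint $q_\Gamma$ on $[0,\infty)^\Omega$ with $O(\log n)$ parameters, which can be evaluated in time $O(n\log^2n)$ on an array given by $O(n)$ nonzero entries.
\end{lemma}
\begin{proof}
We use induction on $|\Gamma|$. By Lemma~\ref{lem:phi}, the family
\begin{equation}\label{eq:orbitsums}
\sum_{k\in\Omega}h(k)\,\phi(\rep(k)-w)
\end{equation}
distinguishes arrays whose sums over some orbit differ. In particular it distinguishes any two distinct $\Gamma$-invariant arrays. This settles the case of the trivial group.

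We cover the other arrays by a weighted frame with proper subgroups. Put $h^\circ(k)=h(k)-\min_{\Gamma k}h$, which vanishes identically exactly when $h$ is $\Gamma$-invariant. Let
$$B=\{k:h^\circ(k)>\theta\max h^\circ\},\qquad\mu=\min_{k\in\Omega}|h^\circ(k)-\theta\max h^\circ|.$$
The function $\mu$ is continuous and invariant, and $B$ is nonempty and locally constant where $\mu>0$. If $h^\circ\neq0$, then $\mu>0$ for all but finitely many $\theta$.

Assume $\mu>0$. Among the orbits meeting $B$, let $O\subseteq(\ZZ/N)^S$ be the one with the least representative $k_0$. Then $B\cap O$ is a nonempty proper subset of $O$, because $h^\circ$ vanishes somewhere on $O$. So its group $\Lambda$ of translation symmetries is a proper subgroup of $\Gamma|_S$. Embed $\ZZ/N$ in $\TT$ and apply Lemma~\ref{lem:torusset}. The set
$$\{\gamma\in\Gamma:\ k_0+\gamma|_S\in c(B\cap O)\}$$
is a coset of the proper subgroup $\Gamma_1=\{\gamma\in\Gamma:\gamma|_S\in\Lambda\}$. It depends only on $B$, and does so equivariantly. Give weight $\mu$ to $\Gamma_1$ and weight zero to all other proper subgroups. This is a weighted frame which covers every array that is not $\Gamma$-invariant. Lemma~\ref{lem:frames} and the induction hypothesis give a family which distinguishes all inequivalent pairs involving such an array. Let $q_\Gamma$ be its linear combination with \eqref{eq:orbitsums}.

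An evaluation makes at most one recursive call, and $|\Gamma_1|\leq|\Gamma|/2$. So there are $O(\log n)$ levels, and we allot $O(1)$ parameters to each level. On a level we sort the nonzero entries by orbit. The minimum over an orbit is zero unless all its entries are nonzero, and $h^\circ$ is supported within the support of $h$. Hence each level takes time $O(n\log n)$.
\end{proof}

\subsection{Fingerprints for tori}
We identify $k\in\ZZ/N$ with $\zeta^k$, where $\zeta=\exp(2\pi\sqrt{-1}/N)$. Thus $(\ZZ/N)^s$ acts on $V$. Write $z_{ij}$ for the $i$-th complex coordinate of $x_j$.

\begin{lemma}\label{lem:finite}
Let $3\leq N=n^{O(1)}$ and $\Gamma\leq(\ZZ/N)^s$. The action of $\Gamma\times S_n$ on $V^n$ has a fingerprint with $O(\log n)$ parameters, which can be evaluated in time $O(n\log^2n)$.
\end{lemma}
\begin{proof}
Write each $z\in\CC$ as a nonnegative combination of two consecutive powers of $\zeta$, and let $b_k(z)$ be the coefficient of $\zeta^k$ (zero for the other powers). The functions $b_k$ are continuous and satisfy $b_{k+1}(\zeta z)=b_k(z)$. The at most two nonzero values are found by binary search in time $O(\log N)$.

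For $k\in(\ZZ/N)^S$ and $x\in V$, obtain $\xi_k(x)\in V$ by replacing $z_i$ with $\zeta^{-k_i}z_i$ for $i\in S$, and with $|z_i|^2$ for $i\notin S$. Define
$$h_X(k)=\sum_{j=1}^n\Big(\prod_{i\in S}b_{k_i}(z_{ij})\Big)\phi(\xi_k(x_j)-w).$$
The map $X\mapsto h_X$ is continuous, $\Gamma$-equivariant and $S_n$-invariant. The array has at most $3^sn$ nonzero entries, and is computed in time $O(n\log n)$.

Suppose some point $x$ has different multiplicities in $X$ and $X'$. Let $S$ be its support, and choose $k$ with $b_{k_i}(z_i)>0$ for all $i\in S$. No other point has the same image under $\xi_k$. So by Lemma~\ref{lem:phi}, $h_X(k)\neq h_{X'}(k)$ for almost every $w$. If $X,X'$ are in different $\Gamma\times S_n$ orbits, this applies to $X$ and each $\gamma X'$. Hence $h_X$ and $h_{X'}$ are in different $\Gamma$-orbits for almost every $w$, and $q_\Gamma(h_X)$ is a fingerprint.
\end{proof}

\begin{proposition}\label{prop:torusprint}
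Theorem~\ref{thm:main}(b) holds for $T$.
\end{proposition}
\begin{proof}
Call a coordinate $i\in[s]$ \emph{active} in $X$ if some $z_{ij}$ is nonzero. We first construct a weighted frame which covers the clouds in which all coordinates are active. Let $r=\dim T$. If $r=0$, the trivial frame with weight $1$ will do. Otherwise write $T=\{Mx\bmod\ZZ^s:x\in\RR^r\}$ with an integer matrix $M$, and order the coordinates so that the first $r$ rows form an invertible matrix $M_0$. For $i\leq r$ let
$$J_i=\{j:|z_{ij}|^2>\theta_i\max_l|z_{il}|^2\},\qquad m_i=|J_i|,$$
and let $c_i\in\TT$ be the angle of $\prod_{j\in J_i}z_{ij}$. Let $\mu$ be the smallest distance of any $|z_{ij}|^2$, $i\leq r$, from its threshold. It is continuous and invariant. If all coordinates are active, it is positive for almost every $\theta$. Where $\mu>0$ the sets $J_i$ are nonempty and locally constant, and
$$\{t\in T:\ m_it_i=c_i\text{ for }i\leq r\}$$
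is a coset of $\Gamma_m=\{t\in T:m_it_i=0\text{ for }i\leq r\}$ which depends continuously and equivariantly on $X$. Giving weight $\mu$ to the label $m=(m_1,\ldots,m_r)$, and zero to the others, defines the frame.

The group $\Gamma_m$ is generated by the vectors $MM_0^{-1}e_i/m_i$. So it lies in $(\ZZ/N)^s$ for $N=3|\det M_0|\prod_im_i=O(n^r)$. Lifting the $c_i$ to $[0,1)$, a representative of the coset is $MM_0^{-1}(c_i/m_i)_{i\leq r}$, which is computed with $O(1)$ root extractions. By Lemmas~\ref{lem:frames} and~\ref{lem:finite}, we obtain a family of the required complexity which distinguishes all inequivalent pairs with every coordinate active.

Now apply this to each $I\subseteq[s]$, after deleting the complex coordinates outside $I$ from both $V$ and $T$. Two inequivalent clouds with the same active set $I$ are distinguished by the family for $I$. Two clouds with different active sets are distinguished by one of the invariants $\sum_j|z_{ij}|^2$. A linear combination of these $2^s+s$ families is the required fingerprint.
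\end{proof}

\section{Proof of the main theorem}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $\dim G$, treating connected groups first in each dimension. Connected abelian groups are handled by Propositions~\ref{prop:toruscode} and~\ref{prop:torusprint}.

\emph{Connected nonabelian groups.} Let $Z$ be the identity component of the center, so that $Z$ is a torus and $G=ZG'$. Decompose $V=V^{G'}\oplus V_1$ into orthogonal $G$-invariant subspaces, and write $X=X^0+X^1$ accordingly. On $V^{G'}$ the group $G$ acts as $Z$ does. Hence $\code_Z(X^0)$ and $p_Z(X^0,w)$ are $G\times S_n$-invariant, and they deal with the clouds for which $X^1=0$.

Let $U$ be the direct sum of $V_1$ and the representation from Lemma~\ref{lem:jordan}. It still has both properties in that lemma. For $X^1\neq0$, apply Proposition~\ref{prop:condense} to $X^1\in U^n$, and put $v=v_\theta(X^1)/\|v_\theta(X^1)\|$.

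Every orbit $Gu$ in the unit sphere of $U$ is a compact smooth submanifold. So on some $\varepsilon$-neighborhood of it, the nearest point projection to $Gu$ is well defined, continuous and equivariant. By compactness, fix finitely many such neighborhoods which cover the sphere, with base points $u_\alpha$, radii $\varepsilon_\alpha$ and projections $\pi_\alpha$. Let $H_\alpha$ be the stabilizer of $u_\alpha$. Since $G$ is connected and $U^G=0$, we have $\dim H_\alpha<\dim G$.

When $v$ lies in the $\alpha$-th neighborhood, the equation $g_\alpha u_\alpha=\pi_\alpha(v)$ defines a coset $g_\alpha H_\alpha$, continuously and equivariantly in $v$. Compact linear groups and their representations are real algebraic. So the distance $\mathrm{dist}(v,Gu_\alpha)$, and a choice of $g_\alpha$, are fixed semi-algebraic functions of $v$.

For (a), set all coordinates of $\theta$ to $1/2$. If $X^1=0$, let $\code_G(X)=(0,\code_Z(X))$. Otherwise take the first $\alpha\geq1$ whose neighborhood contains $v$, and let
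$$\code_G(X)=\big(\alpha,\code_{H_\alpha}(g_\alpha^{-1}X)\big).$$
This is invariant by Proposition~\ref{prop:condense}(i), which holds whether or not the margins are positive. Equal codes imply $X\sim X'$ by the induction hypothesis.

For (b), use the weights
$$\omega_\alpha(X,\theta)=\omega_\theta(X^1)\,\big(\varepsilon_\alpha-\mathrm{dist}(v,Gu_\alpha)\big)_+,$$
with $\omega_\alpha=0$ when $X^1=0$. By Proposition~\ref{prop:condense} this is a weighted frame which covers every cloud with $X^1\neq0$. Apply Lemma~\ref{lem:frames} to the fingerprints $p_{H_\alpha}$, and take a linear combination with $p_Z(X^0,w)$.

\emph{Disconnected groups.} Let $G_0$ be the identity component, and let $g_1,\ldots,g_k$ represent its cosets. An element of $G$ only permutes the $G_0\times S_n$ orbits of the clouds $g_i^{-1}X$. So we may take for $\code_G(X)$ the lexicographically least of the strings $\code_{G_0}(g_i^{-1}X)$, and put
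$$p_G(X,w,w')=\sum_{i=1}^k\phi\big(p_{G_0}(g_i^{-1}X,w)-w'\big).$$
If $X\not\sim X'$, then for almost every $w$ none of the values $p_{G_0}(g_i^{-1}X,w)$ equals any of the values $p_{G_0}(g_j^{-1}X',w)$. By Lemma~\ref{lem:phi}, $p_G$ is a fingerprint.

The tree of subgroups visited by this recursion is finite and fixed. Each of its nodes costs $O(n\log n)$, except for the torus fingerprints, which cost $O(n\log^2n)$. Each node uses $O(\log n)$ parameters. For a given $n$, the algorithm consists of a bounded number of semi-algebraic steps, so $p_G$ is semi-algebraic.
\end{proof}

\section{Separating invariants for point clouds}\label{sec:applications}
\subsection{Rigid motions}
\begin{cor}\label{cor:congruence}
For every fixed $d$, one can decide deterministically in time $O(n\log n)$ whether two multisets of $n$ points in $\RR^d$ are congruent. The same holds for congruence by orientation preserving motions.
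\end{cor}
\begin{proof}
Translate both centroids to the origin, and compare the codes for $O(d)$ or $SO(d)$.
\end{proof}
This is optimal for algebraic computation trees, by the $\Omega(n\log n)$ lower bound for testing equality of sets (see \cite{At,AMWW}).

\begin{cor}\label{cor:embedding}
Fix $d$, and let $\M\subseteq\RR^{d\times n}$ be a semi-algebraic set of dimension $D$ which is stable under permutations and rigid motions (with or without reflections). There is a continuous invariant map $\M\to\RR^{2D+1}$ which separates all orbits, and which can be evaluated in time $O(Dn\log^2n)$.
\end{cor}
\begin{proof}
Compose the fingerprint of Theorem~\ref{thm:main}(b) with centering, and apply Theorem~\ref{thm:DG}.
\end{proof}
Almost every choice of parameters gives such a map. As explained in \cite{DG}, on compact sets every continuous invariant function factors continuously through it. Points with features, such as charges or velocities, are included by enlarging $V$.

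\subsection{Non-compact groups}
Let $G\leq GL(d)$ be the stabilizer of a tensor $\eta$ in some tensor space $W$ over $\RR^d$. Taking $\eta$ to be zero, the determinant, or a non-degenerate symmetric form, we obtain $GL(d)$, $SL(d)$, and the indefinite orthogonal groups, including the Lorentz group.

\begin{cor}
Both parts of Theorem~\ref{thm:main} hold for the action of $G\times S_n$ on the matrices of rank $d$ in $\RR^{d\times n}$.
\end{cor}
\begin{proof}
Let $M_X=(XX^T)^{-1/2}$, and let $\Psi(X)$ be the cloud in $\RR^d\oplus W$ with points $(M_Xx_j,M_X\cdot\eta)$. The map $\Psi$ is continuous and semi-algebraic, commutes with permutations, and is computed in linear time. For $g\in G$, the matrix $R=M_{gX}gM_X^{-1}$ is orthogonal, and $\Psi(gX)=R\Psi(X)$. Conversely, if $\Psi(X')=R\Psi(X)$ with $R$ orthogonal, then $g=M_{X'}^{-1}RM_X$ fixes $\eta$ and maps $X$ to $X'$. So we can apply Theorem~\ref{thm:main} to $\Psi(X)$, with the group $O(d)$ acting on $\RR^d\oplus W$.
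\end{proof}

\section{Conclusion and future work}
For every fixed compact group, unordered point clouds have complete codes computable in $O(n\log n)$ operations, and continuous fingerprints computable in $O(n\log^2n)$ operations. In particular, exact separation does not require a running time whose exponent grows with the dimension.

These are asymptotic results in exact arithmetic. The constants, which come from Jordan's theorem and from generators of covariants, are enormous, and we prove no quantitative stability. It would be valuable to find a practical version for $SO(3)$, where the representation $U$ is small. Another question concerns the full separating map, whose $2nd+1$ coordinates we evaluate one at a time. We do not know whether some continuous separating map can be evaluated in near-linear time as a whole.

\appendix
\section{Appendix: Deciding congruence with arithmetic alone}\label{app}
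We show that $X\sim X'$ can be decided in time $O(n\log n)$ using only $+,-,\times,\div$ and comparisons. In computing and comparing the two codes, the only other steps are $O(1)$ calls to fixed semi-algebraic functions. We simulate these calls.

At any moment, let $y$ be the bounded list of outputs of the calls made so far. We maintain a bounded list $\beta$ of numbers computed by arithmetic, such that $y$ is a fixed semi-algebraic function of $\beta$. After a case distinction on $\beta$, each $y_i$ is a root of a monic polynomial of bounded degree whose coefficients are rational functions of $\beta$ \cite[Section 2.6]{BCR}. We store every number in the algorithm as a quotient of two polynomials in $y$, reduced modulo these monic polynomials. This representation has bounded size, so an arithmetic operation takes constant time.

The sign of a stored number is a fixed semi-algebraic function of $\beta$ and of the stored coefficients. By quantifier elimination it is found with $O(1)$ arithmetic operations and comparisons. At a new call, we append the coefficients of its arguments to $\beta$ and introduce new symbols for its outputs. The simulation therefore slows the algorithm by only a constant factor.

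\end{document}
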